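# Accelerated Mirror Descent Is Faster than $1/k^2$: Sharp Rates in Continuous and Discrete Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Krichene, Bayen and Bartlett proved that accelerated mirror descent converges at rate $\mathcal O(1/t^2)$ in continuous time and $\mathcal O(1/k^2)$ in discrete time. We show that for every averaging parameter $r>2$ and every mirror map, the largest error after time $t$ is integrable against $t\,dt$, with an explicit bound. In particular, the error is $o(1/t^2)$. The same bound holds for a standard discretization, and it is optimal. On polyhedra, if the objective has growth of order $p$ and the mirror map has regularity of order $\nu\le1$, we obtain the sharp exponent $2p/(p-\nu)$ whenever $r>6$. For the original algorithm of Krichene et al., with unchanged step sizes, we prove a last-iterate $o(1/k^2)$ rate on every polyhedron. On the simplex we prove a sharp $\mathcal O(1/k^4)$ rate for strongly convex, quadratic and log-sum-exp objectives.

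## 1 Introduction

Let $\mathcal X\subseteq\mathbb R^n$ be closed and convex, and let $f$ be a convex function with $L$-Lipschitz gradient that attains its minimum $f^\star$ over $\mathcal X$. Krichene, Bayen and Bartlett [10] introduced an accelerated mirror descent ODE for this problem, with a parameter $r$. They proved an $\mathcal O(1/t^2)$ rate for $r\ge2$, and an $\mathcal O(1/k^2)$ rate for a discretization with $r\ge3$. Their experiments on the simplex converged faster than this, and they left open the rates under assumptions such as strong convexity.

In Euclidean geometry, more is known. Su, Boyd and Candès [18] showed that the error is integrable against $t\,dt$ when $r>2$. May [12] and Attouch and Peypouquet [1] obtained $o(1/t^2)$ and $o(1/k^2)$, and their estimates contain the Euclidean form of our Theorem 1, up to constants. Siegel and Wojtowytsch [17] proposed integrability as the sharp description of convergence in Hilbert space. Faster rates under growth conditions appear in [18, 3, 2]. These arguments use Euclidean energies, such as $f+\frac12\|\dot X\|^2$, which need not decrease for a general mirror map.

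Outside Euclidean geometry, the rate for function values has to our knowledge remained that of [10]; see [8, 16]. Yuan and Zhang [20] add bounds on gradient norms. Other accelerated mirror schemes converge linearly under strong convexity relative to the mirror map [6], but no objective with Lipschitz gradient has this property relative to the entropy. Level methods improve the worst case when the feasible set and the norm are mismatched [11]. Our question is how fast accelerated mirror descent itself converges on a fixed problem.

Section 2 recalls the Lyapunov argument of [10] and gives a comparison lemma for polyhedra. In Section 3, we combine that argument with a second energy, related to a conservation law of Diakonikolas and Jordan [7]. This strengthens the continuous-time rate with no additional assumption on $f$ or the mirror map (Theorem 1), and gives larger exponents under growth conditions (Theorem 2). Section 4 transfers both results to a standard discretization (Theorem 3). It then treats the algorithm of [10], whose extra proximal step requires a new argument (Theorems 4 and 5). Section 5 gives the lower bounds.

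## 2 The Lyapunov argument and the geometry of the mirror map

### 2.1 Accelerated mirror descent ODE

As in [10], $\psi$ is a closed convex function with domain $\mathcal X$, and $\psi^*$ is $(1/\sigma)$-smooth with respect to $\|\cdot\|_*$. Equivalently, $\psi$ is $\sigma$-strongly convex with respect to $\|\cdot\|$. We use the Fenchel coupling [13]
$$F(u,z)=\psi(u)+\psi^*(z)-\langle z,u\rangle .$$
It is convex in $u$, and with $y=\nabla\psi^*(z)$ and $y'=\nabla\psi^*(z')$ it satisfies
$$F(y,z)=0,\qquad F(u,z)\ge\tfrac\sigma2\|u-y\|^2,\tag{1}$$
$$F(u,z')-F(u,z)=\langle z'-z,y'-u\rangle-F(y',z).\tag{2}$$

Let $S$ be the set of minimizers, fix $x^\star\in S$, and put $D=F(x^\star,z_0)$. If $x^\star=\nabla\psi^*(z^\star)$, then $D$ is the divergence $D_{\psi^*}(z_0,z^\star)$ of [10]. We do not need $z^\star$ to exist, so boundary minimizers are allowed for the entropy. We write $a\lesssim b$ for $a\le Cb$. The positive constants $c,C$ may depend on the problem and the parameters, but never on time.

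The ODE is
$$\dot X=\tfrac rt(Y-X),\qquad \dot Z=-\tfrac tr\nabla f(X),\qquad Y=\nabla\psi^*(Z),\tag{3}$$
with $Z(0)=z_0$ and $X(0)=x_0=\nabla\psi^*(z_0)$. It has a unique $C^1$ solution [10, Theorem 1], and $X(t)=rt^{-r}\int_0^t\tau^{r-1}Y(\tau)\,d\tau$. Let $g(t)=f(X(t))-f^\star$. The Lyapunov function of [10], rescaled, is $V=t^2g+r^2F(x^\star,Z)$, and
$$\dot V=2tg-rt\langle\nabla f(X),X-x^\star\rangle\le-(r-2)\,t\,g .\tag{4}$$
For $r\ge2$ this gives $g(t)\le r^2D/t^2$. It also shows that $F(x^\star,Z)$, $Y$ and $X$ are bounded.

### 2.2 Growth, regularity and polyhedral sets

We say that $f$ has **growth of order** $p\ge2$ if $\operatorname{dist}(x,S)^p\lesssim f(x)-f^\star$ on each bounded subset of $\mathcal X$. We say that $\psi$ has **order** $\nu$ if, on each bounded subset of $\mathcal X$,
$$(1-\theta)\psi(u)+\theta\psi(v)-\psi\big((1-\theta)u+\theta v\big)\lesssim\|u-v\|^\nu\qquad(0\le\theta\le1).\tag{5}$$

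Every $\nu$-Hölder function has order $\nu$, and $\frac12\|x\|_2^2$ has order 2. The negative entropy has order 1. Indeed, $a\ln a$ has decreasing second derivative, so the left side of (5) on an interval of length $l$ is largest for $[0,l]$, where it equals $-l\theta\ln\theta\le l/e$.

When $\mathcal X$ is a polyhedron, we write $\mathcal X=\{x:b_j(x)\ge0\text{ for all }j\}$, with finitely many affine 1-Lipschitz functions $b_j$. The case $\mathcal X=\mathbb R^n$ is included. Fix $x^\circ$ in the relative interior of $S$, and let $J=\{j:b_j(x^\circ)=0\}$. Each $b_j$ with $j\in J$ vanishes on all of $S$.

The dual variable can be unbounded, so $F(\cdot,z)$ has no uniform modulus of continuity along the trajectory. The following one-sided substitute is proved in the supplementary material.

**Lemma 1.** *Let $\mathcal X$ be a polyhedron, $\mathcal B\subseteq\mathcal X$ a bounded set, and $C_0,\epsilon>0$. There is a concave nondecreasing function $\omega$, with $\omega(0)=\omega(0^+)=0$, such that*
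$$F(v',z)\le(1+\epsilon)F(v,z)+\omega(\|v-v'\|)$$
*whenever $v,v'\in\mathcal B$, $F(x^\circ,z)\le C_0$, and $b_j(v')\le b_j(v)$ for all $j\in J$. The inequality holds with $\omega(a)=Ca^\nu$ if $\psi$ has order $\nu$ and either $\nu\le1$ or $\mathcal X=\mathbb R^n$.*

## 3 Continuous-time rates

### 3.1 A second energy

Inequality (4) controls $\int tg\,dt$, but does not exclude narrow peaks of $g$. To exclude them, we construct a nonincreasing majorant of $g$. Define
$$P(t)=rt^{-r}\int_0^t\tau^{r-1}\psi(Y(\tau))\,d\tau,\qquad H=P+\psi^*(Z)-\langle Z,X\rangle,\qquad W=t^2g+r^2H.$$
The function $\psi(Y)=\langle Z,Y\rangle-\psi^*(Z)$ is continuous, so $H$ is $C^1$ for $t>0$, and $H(0^+)=0$. Jensen's inequality gives $P\ge\psi(X)$, and hence
$$W\ge t^2g+r^2F(X,Z)\ge t^2g.\tag{6}$$
By (3),
$$\dot H=\tfrac rt\big(\psi(Y)-P-\langle Z,Y-X\rangle\big)+\langle\dot Z,Y-X\rangle=-\tfrac rtH-\tfrac{t^2}{r^2}\dot g .$$
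Therefore
$$\dot W=(r+2)\,t\,g-\tfrac rtW.\tag{7}$$
This identity is a form of the conservation law that Diakonikolas and Jordan [7] use to study convergence to stationary points.

The positive term in (7) can be cancelled by the dissipation in (4). With $\eta=\frac{r-2}{r+2}$,
$$\frac d{dt}(V+\eta W)\le-\frac{\eta r}{t}W.\tag{8}$$

### 3.2 Convergence rate

**Theorem 1.** *For every $r>2$, the solution of (3) satisfies*
$$\int_0^\infty t\,\sup_{\tau\ge t}\big(f(X(\tau))-f^\star\big)\,dt\le\frac{r(r+2)}{r-2}\,D .$$
*In particular, $f(X(t))-f^\star=o(1/t^2)$.*

*Proof.* Let $M=W/t^2$. By (6) and (7), $M\ge g$ and $\dot M=\frac{r+2}t(g-M)\le0$. Thus $M(t)\ge\sup_{\tau\ge t}g(\tau)$. Integrating (8) gives $\eta r\int_0^\infty tM\,dt\le r^2D$, which is the stated bound. Finally, $\frac38t^2M(t)\le\int_{t/2}^t\tau M\,d\tau\to0$. $\square$

To compare with [10], let $T(\epsilon)$ be the supremum of the times at which the error exceeds $\epsilon$, or zero if there are none. The bound of [10] and Theorem 1 read, respectively,
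$$\sup_{\epsilon>0}\ \epsilon\,T(\epsilon)^2\le r^2D,\qquad\qquad\int_0^\infty T(\epsilon)^2\,d\epsilon\le\frac{2r(r+2)}{r-2}D.$$

### 3.3 Convergence rate under a growth condition

**Theorem 2.** *Let $\mathcal X$ be a polyhedron, let $f$ have growth of order $p$, and let $\psi$ have order $\nu\in(0,p)$. Suppose that $\nu\le1$ or $\mathcal X=\mathbb R^n$. Then $f(X(t))-f^\star=\mathcal O(t^{-\rho})$ for every $\rho$ such that*
$$2<\rho\le\frac{2p}{p-\nu}\qquad\text{and}\qquad\rho<1+\frac r2 .$$

For $\nu\le1$, any $r>6$ therefore gives the exponent $2p/(p-\nu)$ for all $p$ simultaneously. The minimizer need not be unique.

*Proof.* Let $V^\star(t)$ be the infimum of $V(t)$ over $x^\star\in S$, and let $U=V^\star+\eta W$. Apply Lemma 1 with $v=X(t)$ and with $v'$ a nearest point of $S$. By (6), the growth condition and Young's inequality,
$$V^\star\le(1+\epsilon)W+C(W/t^2)^{\nu/p}\le(1+2\epsilon)W+Ct^{-2\nu/(p-\nu)}.\tag{9}$$
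Put $b=\rho-2$, so that $b\le2\nu/(p-\nu)$. Since $\eta r/(1+\eta)=(r-2)/2>b$, we can choose $\epsilon$ so that $\beta=\eta r/(1+\eta+2\epsilon)>b$.

The integrated form of (8) is preserved by taking the infimum over $x^\star$. Thus $U$ is nonincreasing and, in the sense of measures on $[1,\infty)$,
$$dU\le-\frac{\eta r}tW\,dt\le\Big(-\frac\beta tU+Ct^{-1-b}\Big)dt .$$
Hence $d(t^\beta U)\le Ct^{\beta-1-b}dt$, and $t^2g\le U=\mathcal O(t^{-b})$. $\square$

## 4 Discretization

We study two discretizations of (3). Both start from $x_0=y_0=\nabla\psi^*(z_0)$ and compute, for $k\ge0$,
$$\lambda_k=\frac r{r+k},\qquad w_k=(1-\lambda_k)x_k+\lambda_ky_k,$$
$$z_{k+1}=z_k-a_k\nabla f(w_k),\qquad y_{k+1}=\nabla\psi^*(z_{k+1}).$$
They differ in the choice of $a_k$ and $x_{k+1}$. We write $g_k=f(x_k)-f^\star$, and denote the tangent at $w_k$ by $\ell_k(u)=f(w_k)+\langle\nabla f(w_k),u-w_k\rangle\le f(u)$.

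### 4.1 The scheme without a regularizer

> **Algorithm A.** Take $0<s\le\sigma/L$, $\ a_k=s/\lambda_k$, and $x_{k+1}=(1-\lambda_k)x_k+\lambda_ky_{k+1}$.

This scheme goes back to Auslender and Teboulle [4] and Tseng [19]; see [8] for its relation to (3). We first recall its standard one-step inequality. Smoothness gives
$$f(x_{k+1})\le(1-\lambda_k)\ell_k(x_k)+\lambda_k\ell_k(y_{k+1})+\tfrac{L\lambda_k^2}2\|y_{k+1}-y_k\|^2.$$
Multiply by $s/\lambda_k^2$, bound the last term by $F(y_{k+1},z_k)$ using (1), and add (2). For all $u\in\mathcal X$, we obtain
$$s(k+r)^2g_{k+1}+r^2F(u,z_{k+1})\le sk(k+r)g_k+sr(k+r)\big(f(u)-f^\star\big)+r^2F(u,z_k).\tag{10}$$

For $k\ge1$, define
$$V_k=s(k+r-1)^2g_k+r^2F(x^\star,z_k),\qquad W_k=s(k-1)(k+r-1)g_k+r^2F(x_k,z_k).$$
Taking $u=x^\star$ in (10) gives $V_1\le r^2D$ and
$$V_{k+1}\le V_k-s\big[(r-2)k+(r-1)^2\big]g_k.\tag{11}$$
Next take $u=x_k$. By convexity and (1), $F(x_{k+1},z_{k+1})\le\frac k{k+r}F(x_k,z_{k+1})$. Hence $W_1=0$ and
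$$\big(1+\tfrac rk\big)W_{k+1}\le W_k+s\big[(r+2)k+r^2+r-1\big]g_k.\tag{12}$$
Since $(r+2)(r-1)^2-(r-2)(r^2+r-1)=r^2>0$, inequalities (11) and (12) give the analogue of (8):
$$V_{k+1}+\eta W_{k+1}+\tfrac{\eta r}kW_{k+1}\le V_k+\eta W_k.\tag{13}$$

**Theorem 3.** *For every $r>2$, Algorithm A satisfies*
$$\sum_{k\ge1}(k+r)\sup_{j>k}\big(f(x_j)-f^\star\big)\le\frac{r(r+2)}{r-2}\cdot\frac Ds .$$
*In particular, $f(x_k)-f^\star=o(1/k^2)$. Under the assumptions of Theorem 2, $f(x_k)-f^\star=\mathcal O(k^{-\rho})$ for the same exponents $\rho$.*

*Proof.* For $k\ge2$, let $M_k=W_k/[s(k-1)(k+r-1)]\ge g_k$. The bracket in (12) equals $(k+r)^2-(k-1)(k+r-1)$. Thus (12) bounds $M_{k+1}$ by a convex combination of $M_k$ and $g_k$, and $M_k$ is nonincreasing. Summing (13) gives
$$\eta rs\sum_{k\ge1}(k+r)M_{k+1}\le r^2D.$$
The first two claims follow as in Theorem 1.

For the last claim, let $U_k=\inf_{x^\star\in S}V_k+\eta W_k$. By (11), the sequences $F(x^\circ,z_k)$, $y_k$ and $x_k$ are bounded. The coefficients of $g_k$ in $V_k$ and $W_k$ have ratio tending to 1, so (9) holds for large $k$ with $t$ replaced by $k$. With $0<b<\beta$ as before, (13) gives
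$$(1+\beta/k)\,U_{k+1}\le U_k+Ck^{-1-b}.\tag{14}$$
Since $(1+1/k)^b=1+b/k+\mathcal O(k^{-2})$, induction gives $U_k=\mathcal O(k^{-b})$. $\square$

### 4.2 The scheme of Krichene, Bayen and Bartlett

Let $R$ satisfy $\frac{\ell_R}2\|x-x'\|^2\le R(x,x')\le\frac{L_R}2\|x-x'\|^2$ on $\mathcal X$, with $\ell_R>0$.

> **Algorithm B.** Take $\gamma\ge L_R/\sigma$, $\ 0<s\le\ell_R/(2L\gamma)$, $\ a_k=sk/r$, and
> $$x_{k+1}\in\arg\min_{x\in\mathcal X}\ \gamma s\langle\nabla f(w_k),x\rangle+R(x,w_k).$$

This is Algorithm 1 of [10], with the step sizes of their Theorem 3. Our $x_k,y_k,w_k$ are their $\tilde x^{(k)},\tilde z^{(k)},x^{(k+1)}$. Throughout, $r>2$. Put
$$e_k=x_{k+1}-w_k,\qquad\delta_k=k\|e_k\|,\qquad h_k=\frac{sk^2}{r^2}g_k,\qquad d_k=kg_{k+1}+\delta_k^2 .$$

The definition of $x_{k+1}$ gives, for all $v\in\mathcal X$,
$$\gamma s\langle\nabla f(w_k),x_{k+1}-v\rangle\le\tfrac{L_R}2\|v-w_k\|^2-\tfrac{\ell_R}2\|e_k\|^2.\tag{15}$$
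Combining this with $f(x_{k+1})\le\ell_k(x_{k+1})+\frac L2\|e_k\|^2$ and the step size conditions, we get
$$f(x_{k+1})\le\ell_k(v)+\tfrac\sigma{2s}\|v-w_k\|^2-\tfrac{\ell_R}{4\gamma s}\|e_k\|^2.\tag{16}$$
Take $v=(1-\lambda_k)x_k+\lambda_ky_{k+1}$, multiply by $a_k/\lambda_k=sk(k+r)/r^2$, and use (1), (2) and $a_k\lambda_k\le s$. Since $k(k+r)-(k+1)^2=(r-2)k-1$, there are $k_0$ and $c_0>0$ such that, for all $k\ge k_0$ and $u\in\mathcal X$,
$$h_{k+1}+F(u,z_{k+1})+c_0d_k\le h_k+F(u,z_k)+a_k\big(\ell_k(u)-f^\star\big).\tag{17}$$
In particular, the potential $E_k=h_k+\inf_{u\in S}F(u,z_k)$ satisfies
$$E_{k+1}+c_0d_k\le E_k.\tag{18}$$

Taking $u=x^\circ$ in (17) shows that $h_k$, $F(x^\circ,z_k)$ and $y_k$ are bounded, and that
$$\sum_kd_k<\infty,\qquad\sum_ka_k\big(f^\star-\ell_k(x^\circ)\big)<\infty.\tag{19}$$
The sequence $x_k$ is bounded too, because $x_{k+1}=(1-\lambda_k)x_k+\lambda_k(y_k+e_k/\lambda_k)$ and $e_k/\lambda_k$ is bounded. Hence $\operatorname{dist}(x_k,S)\to0$.

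We need one more consequence of (15). If $x_{k+1}+\theta_0\xi\in\mathcal X$ for some $\theta_0>0$, then
$$-\langle\nabla f(w_k),\xi\rangle\lesssim\|e_k\|\,\|\xi\|+\|e_k\|^2/\theta_0.\tag{20}$$
Indeed, taking $v=x_{k+1}+\theta\xi$ bounds the left side by a constant times $\|e_k\|^2/\theta+\theta\|\xi\|^2$, and we minimize over $0<\theta\le\theta_0$.

The argument of Section 4.1 no longer applies, because the step $e_k$ changes $F(x_k,z_k)$ through the unbounded variable $z_k$. We instead compare $x_k$ with an average of the points $y_l$, after moving these points onto the faces of $\mathcal X$ that are nearly active. This gives the next lemma, proved in the supplementary material. Let
$$T_K=\sum_{l=k_0}^{K-1}\Big(\frac{l+1}K\Big)^{1/2}d_l .$$

**Lemma 2.** *Let $\mathcal X$ be a polyhedron. For all large $K$ there is $u\in\mathcal X$ such that $\|u-x_K\|\lesssim K^{-1/2}$ and*
$$h_K+F(u,z_K)\lesssim T_K+K^{-1/4}+\omega(K^{-1/2}),$$
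*where $\omega$ is a concave modulus given by Lemma 1, independent of $K$.*

**Theorem 4.** *Let $\mathcal X$ be a polyhedron and $r>2$. Algorithm B has the following properties.*

1. *$f(x_k)-f^\star=o(1/k^2)$.*
2. *If $\psi$ has some order $\nu>0$, then $\sum_kk\,\sup_{j\ge k}(f(x_j)-f^\star)<\infty$.*
3. *If, in addition, $f$ has growth of some order $p$, then $f(x_k)-f^\star=\mathcal O(k^{-2-\epsilon})$ for some $\epsilon>0$.*

*Proof.* By (19) and dominated convergence, $T_K\to0$. Lemma 2 then gives the first claim.

For the second, we may assume $\nu\le1$. Let $\Gamma_K=T_K+K^{-1/4}+K^{-\nu/2}$. Exchanging sums and using (19) shows that $\sum_K\Gamma_K/K<\infty$. Since $K\Gamma_K$ is nondecreasing,
$$g_j\lesssim\Gamma_j/j^2\lesssim\sum_{K\ge j}\Gamma_K/K^3 .$$
The right side is nonincreasing in $j$, and its sum against $j$ is at most a constant times $\sum_K\Gamma_K/K$.

For the third, growth gives $\operatorname{dist}(x_K,S)\lesssim K^{-2/p}$. Apply Lemma 1 to the point $u$ of Lemma 2 and a nearest minimizer. We get $E_K\lesssim T_K+K^{-b}$ for some $b>0$. Also,
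$$T_{K+1}\le\Big(1-\frac1{2(K+1)}\Big)T_K+d_K.$$
By (18), $U_K=E_K+c_0T_K$ therefore satisfies
$$U_{K+1}\le U_K-\frac{c_0T_K}{2(K+1)}\le\Big(1-\frac cK\Big)U_K+CK^{-1-b}.$$
As in (14), $h_K\le U_K=\mathcal O(K^{-\epsilon})$ for any $0<\epsilon<\min(b,c)$. $\square$

### 4.3 Example: the entropy on the simplex

Let $\mathcal X$ be the simplex $\Delta$ with the $\ell_1$ norm, and let $\psi$ be the negative entropy. Then $\nu=1$ and $F(u,z_k)=\mathrm{KL}(u\,\|\,y_k)$.

If $f$ is real analytic near $\Delta$, the Łojasiewicz inequality for continuous subanalytic functions on compact sets [5] gives growth of some order. All three methods then converge with an exponent strictly larger than 2, for every $r>2$. Under quadratic growth we can identify the exponent for Algorithm B.

**Theorem 5.** *Suppose that $f$ has growth of order 2 on $\Delta$, and that $S=\Delta\cap\mathcal A$ for an affine subspace $\mathcal A$. Then for every $r>2$, Algorithm B with the entropy satisfies $f(x_k)-f^\star=\mathcal O(1/k^4)$.*

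We use Hoffman's bound [9]: for each matrix $A$ there is a constant $C$ such that
$$\operatorname{dist}(x,\{v:Av\le\beta\})\le C\|(Ax-\beta)_+\|_1$$
for all $x$ and all $\beta$ for which this polyhedron is nonempty.

The assumptions of Theorem 5 hold when $f$ is strongly convex. They also hold when $f(x)=\varphi(Ax)+\langle q,x\rangle$, where $\varphi$ is $C^2$ with positive definite Hessian. In that case, on $\Delta$,
$$f(x)-f^\star\ge\langle\nabla f(x^\star),x-x^\star\rangle+c\|A(x-x^\star)\|^2 .$$
Both terms are nonnegative, $S$ is the set where both vanish, and Hoffman's bound gives quadratic growth. This class contains convex quadratics and log-sum-exp functions, the two families tested in [10].

*Proof of Theorem 5.* We take $k$ large throughout and put $\epsilon_k=\delta_{k-1}+\delta_k$.

*Step 1: distance to $S$.* Use (20) with $\theta_0=1$ and $\xi=u-x_{k+1}$, where $u\in S$ is nearest to $x_{k+1}$. With smoothness and growth, this gives $g_{k+1}\lesssim\|e_k\|\sqrt{g_{k+1}}+\|e_k\|^2$. Hence
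$$g_{k+1}\lesssim\|e_k\|^2,\qquad\operatorname{dist}(x_{k+1},S)+\operatorname{dist}(w_k,S)\lesssim\|e_k\|.\tag{21}$$
The point $y_k=(w_k-(1-\lambda_k)x_k)/\lambda_k$ is an affine combination of $w_k$ and $x_k$, so $\operatorname{dist}(y_k,\mathcal A)\lesssim\epsilon_k$. By Hoffman's bound, $\operatorname{dist}(y_k,S)\lesssim\epsilon_k$.

*Step 2: mass outside the optimal face.* Let $I$ be the support of $x^\circ$, and let $m_k=\sum_{i\notin I}y_{k,i}$. Let $\hat y_k$ be the normalized restriction of $y_k$ to $I$. Then $\|\hat y_k-y_k\|=2m_k\lesssim\epsilon_k$. Since $\mathrm{KL}(x^\circ\|y_k)$ is bounded, $y_{k,i}\ge c$ for $i\in I$. We have
$$E_k=\hat E_k-\ln(1-m_k),\qquad\text{where }\ \hat E_k=h_k+\min_{u\in S}\mathrm{KL}(u\,\|\,\hat y_k).$$
Using (21) and $\mathrm{KL}(u\|\hat y_k)\le\sum_{i\in I}(u_i-\hat y_{k,i})^2/\hat y_{k,i}$, we obtain
$$\hat E_k\lesssim\epsilon_k^2,\qquad E_k\lesssim\epsilon_k.\tag{22}$$
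By (18), $E_{k-1}-E_{k+1}\ge cE_{k+1}^2$. As long as $E_{k+1}>0$, this implies
$$\frac1{E_{k+1}}-\frac1{E_{k-1}}\ge\frac c{1+cE_{k+1}}.$$
Therefore $m_k\le E_k=\mathcal O(1/k)$.

*Step 3: contraction on the optimal face.* The point $\hat y_k$ is the mirror image of $z_k$ for the entropy restricted to the face with support $I$. Repeat the derivation of (18) for this mirror map, taking $v=(1-\lambda_k)x_k+\lambda_k\hat y_{k+1}$ in (16). Since $\|v-w_k\|\le\lambda_k(\|\hat y_{k+1}-\hat y_k\|+2m_k)$, we get
$$\hat E_{k+1}+c_0\delta_k^2\le\hat E_k+Cm_k\|\hat y_{k+1}-\hat y_k\|+Cm_k^2 .$$

For each $u\in S$, the point $x^\circ$ minimizes $\langle\nabla f(u),\cdot\rangle$ over $\Delta$, so the coordinates of $\nabla f(u)$ in $I$ are equal. The restricted mirror map is Lipschitz, and is unchanged by adding a constant to those coordinates. By (21),
$$\|\hat y_{k+1}-\hat y_k\|\lesssim a_k\operatorname{dist}(w_k,S)\lesssim\delta_k.$$
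Young's inequality and Step 2 now give
$$\hat E_{k+1}+\tfrac{c_0}2\delta_k^2\le\hat E_k+Ck^{-2}.\tag{23}$$
By (22) and (23), $\hat E_{k+1}\lesssim\epsilon_k^2+k^{-2}$. Adding (23) at indices $k-1$ and $k$ thus yields
$$(1+c)\hat E_{k+1}\le\hat E_{k-1}+Ck^{-2}.$$
Hence $h_k\le\hat E_k=\mathcal O(k^{-2})$, and $g_k=\mathcal O(k^{-4})$. $\square$

## 5 Lower bounds

We first show that every rate allowed by Theorem 1 is a lower bound for some problem in dimension one.

**Proposition 1.** *Let $r\ge2$, and let $\phi:[0,\infty)\to(0,1]$ be nonincreasing with $\int_0^\infty t\phi(t)\,dt<\infty$. For $f(x)=x$ on $[0,1]$, there is a 1-strongly convex $\psi$ for which the solution of (3) with $z_0=0$ satisfies $g(t)\ge\phi(t)$ for all $t$. Moreover, $g(t)\ge ct^{-r}$ for $t\ge1$, so the $o(1/t^2)$ rate fails at $r=2$.*

*Proof.* Set $\chi(z)=\phi(\sqrt{-2rz})$ for $z\le0$, and $\chi(z)=1$ for $z>0$. The function $y(z)=\int_z^{z+1}\chi$ is nondecreasing, 1-Lipschitz, integrable at $-\infty$, and equal to 1 for $z\ge0$. Hence $\psi^*(z)=\int_{-\infty}^zy$ is 1-smooth, and its conjugate has domain $[0,1]$.

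We have $Z(t)=-t^2/(2r)$, so $Y$ is nonincreasing and $Y(t)\ge\phi(t)$. Since $X$ averages past values of $Y$, we get $X\ge Y$. Finally, $t^rX(t)$ is nondecreasing. $\square$

In Euclidean space, the summability condition of Theorem 3 cannot be improved by any method that stays in the span of its gradients. The example is a weighted version of Nesterov's tridiagonal quadratic [14].

**Proposition 2.** *Let $\phi_0\ge\dots\ge\phi_{n-1}>0$. There is a convex quadratic on Euclidean $\mathbb R^n$, with 1-Lipschitz gradient and $\frac12\|x^\star\|_2^2=4\sum_k(2k+1)\phi_k$, with the following property. Every method whose queries and outputs lie in the linear span of the previously observed gradients has error at least $\phi_k$ after $k$ queries, for all $k<n$.*

*Proof.* The numbers $\kappa_k=(k+1)\phi_k+\sum_{j>k}\phi_j$ are nonincreasing, and their sum is $\sum_k(2k+1)\phi_k$. Put $\xi_0=1$ and $\xi_i=x_i/\sqrt{8\kappa_{i-1}}$, where $x_i$ denotes the $i$th coordinate, and let
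$$f(x)=\sum_{i=0}^{n-1}\kappa_i(\xi_i-\xi_{i+1})^2 .$$
The Hessian is at most the identity, since $(a-b)^2\le2a^2+2b^2$ and $\kappa_i\le\kappa_{i-1}$. The minimum is 0, attained when every $\xi_i$ equals 1.

By induction, after $k$ queries all available points are supported on the first $k$ coordinates. At such points $\xi_{k+1}=0$, and Cauchy–Schwarz gives $f\ge\kappa_k/(k+1)\ge\phi_k$. $\square$

The exponents under growth conditions are also sharp.

**Proposition 3.** *Let $r>2$, $p\ge2$ and $0<\nu\le1$. There is a problem satisfying the assumptions of Theorem 2 on which neither (3) nor Algorithm A has error $o(t^{-2p/(p-\nu)})$, where $t=k$ in discrete time. In Theorem 5, $\mathcal O(k^{-4})$ cannot be replaced by $o(k^{-4})$.*

*Proof.* Take $f(x)=x^p$ on $[0,1]$. Let $\psi(x)=-x^\nu/(\nu(1-\nu))$ if $\nu<1$, and $\psi(x)=x\ln x+(1-x)\ln(1-x)$ if $\nu=1$. As $z\to-\infty$, $\nabla\psi^*(z)$ is of order $|z|^{-1/(1-\nu)}$ or $e^z$, respectively. Since $Z$ is nonincreasing, $X\ge Y$.

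Let $\alpha=2/(p-\nu)$, and suppose $X=o(t^{-\alpha})$. Integrating $\dot Z$ gives $|Z|=o(t^{\alpha(1-\nu)})$ if $\nu<1$, and $|Z|=o(\ln t)$ if $\nu=1$. In both cases $t^\alpha Y\to\infty$, contradicting $X\ge Y$. For Algorithm A we have $y_k\le w_k\le x_k$, and the same argument applies with sums.

For Algorithm B, take $f(x)=x_1^2$ on the two-point simplex, so that $L\ge1$. Inequality (15) with $v=w_k$ gives $|e_{k,1}|\le\gamma s\,w_{k,1}/\ell_R\le w_{k,1}/2$. If $g_k=o(k^{-4})$, then $w_{k,1}\le2x_{k+1,1}=o(k^{-2})$. It follows that $\|z_k\|_*=o(\ln k)$ and $y_{k,1}=k^{-o(1)}$. This contradicts $w_{k,1}\ge\lambda_ky_{k,1}$. $\square$

## 6 Conclusion

For $r>2$, the error of accelerated mirror descent has a nonincreasing majorant that is integrable against $t\,dt$, and this is the best possible general rate. On polyhedra, growth of the objective and regularity of the mirror map give a larger exponent, without restarts.

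Two questions remain open. Our last-iterate results for Algorithm B require a polyhedral feasible set, whereas the integrability bounds for the ODE and Algorithm A hold on every closed convex set. We also have not determined the smallest $r$ for which the exponent $2p/(p-\nu)$ is guaranteed.

# Supplementary material

## A Proof of Lemma 1

A closed convex function that is finite on a polyhedron is continuous relative to it [15, Theorem 10.2]. Hence, on any bounded convex subset of $\mathcal X$, the left side of (5) is at most $\omega_0(\|u-v\|)$ for a concave modulus of continuity $\omega_0$. If $\psi$ has order $\nu$, we may take $\omega_0(a)=Ca^\nu$. The same bound holds for $F(\cdot,z)$, which differs from $\psi$ by an affine function.

Let $\xi=v-v'$, which we may assume is nonzero. Choose $c\in(0,1]$ with $c\le b_j(x^\circ)$ for all $j\notin J$. The point $q=x^\circ+c\,\xi/\|\xi\|$ lies in $\mathcal X$, because each $b_j$ with $j\in J$ is nondecreasing in the direction $\xi$. Put
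$$N=\frac1\epsilon,\qquad\tau=\frac{\|\xi\|}c,\qquad v''=\frac{v+N\tau q}{1+N\tau}\in\mathcal X.$$
These points lie in a fixed bounded set, $\|v''-v'\|\le C\|\xi\|$, and
$$Nv'+(1+N\tau)v''=(N+1)v+N\tau x^\circ .$$
Divide this identity by $N+1+N\tau$. Apply the bound on (5) to the left side and convexity to the right side. This gives
$$NF(v',z)+(1+N\tau)F(v'',z)\le(N+1)F(v,z)+N\tau C_0+(N+1+N\tau)\,\omega_0(C\|\xi\|).$$
Since $F(v'',z)\ge0$ and $\tau$ is bounded, the lemma holds with $\omega(a)=C(a+\omega_0(a))$. For $\nu\le1$, this is at most $Ca^\nu$ on the relevant bounded range.

If $\mathcal X=\mathbb R^n$, take instead $v''=v+N\xi$ and $\tau=0$. The linear term then disappears, and any order $\nu$ is allowed. $\square$

## B Proof of Lemma 2

**Step 1: $F(x_k,z_k)$ is bounded.** Since $z_k=z_0-\sum_{i<k}a_i\nabla f(w_i)$,
$$F(x_k,z_k)=F(x^\circ,z_k)+\psi(x_k)-\psi(x^\circ)-\langle z_0,x_k-x^\circ\rangle+\sum_{i<k}a_i\big(\ell_i(x_k)-\ell_i(x^\circ)\big).$$
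The sum is at most $g_k\sum_{i<k}a_i+\sum_ia_i(f^\star-\ell_i(x^\circ))$. This is bounded, by (19) and $g_k=\mathcal O(k^{-2})$. The other terms are bounded because $F(x^\circ,z_k)$ and $x_k$ are bounded and $\psi$ is continuous on $\mathcal X$.

**Step 2: an exact average.** Fix a large $K$, and let $k=\lceil K^{1-1/(4r)}\rceil$. For $k\le l\le K$, put
$$\pi_l=\prod_{i=k}^{l-1}(1-\lambda_i)^{-1}.$$
Then $\pi_l$ is within constant factors of $(l/k)^r$, so $\pi_K$ is of order $K^{1/4}$.

Define $u_k=x_k$ and $u_{l+1}=(1-\lambda_l)u_l+\lambda_ly_l$. We have
$$\pi_lu_l=x_k+\sum_{i=k}^{l-1}(\pi_{i+1}-\pi_i)y_i,\qquad\pi_l(x_l-u_l)=\sum_{i=k}^{l-1}\pi_{i+1}e_i.\tag{24}$$
Thus $\|x_l-u_l\|\le\zeta/\pi_l$, where $\zeta=\sum_{i=k}^{K-1}\pi_{i+1}\|e_i\|$.

Let $\Sigma=\sum_{i=k}^{K-1}\delta_i$. Since $\pi_{i+1}/\pi_K\lesssim i/K$, we have $\zeta/\pi_K\lesssim\Sigma/K$. Cauchy–Schwarz with weights $(i+1)^{1/2}$ gives $\Sigma^2\le2KT_K$. As $T_K$ is bounded,
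$$\zeta/\pi_K\lesssim K^{-1/2},\qquad\zeta\Sigma/\pi_K\lesssim T_K,\qquad\zeta\lesssim K^{-1/4}.\tag{25}$$

**Step 3: moving onto nearly active faces.** Let
$$I_l=\{j:\pi_lb_j(u_l)\le2\zeta\}.$$
By (24), $\pi_lb_j(u_l)$ is nondecreasing in $l$. Hence $I_k\supseteq I_{k+1}\supseteq\dots\supseteq I_K$.

For large $K$, some point of $S$ satisfies $b_j=0$ for all $j\in I_k$. Otherwise, take a sequence of failing values of $K$ along which $I_k$ is constant and $x_k$ converges. The limit lies in $S$ and satisfies these equalities because $\zeta\to0$, a contradiction.

For $v\in\mathcal X$ and $I\subseteq I_k$, this minimizer belongs to the polyhedron
$$\{v'\in\mathcal X:\ b_j(v')=0\text{ for }j\in I,\quad b_j(v')\le b_j(v)\text{ for }j\in J\}.$$
By Hoffman's bound, the polyhedron contains a point $v[I]$ with $\|v[I]-v\|\lesssim\sum_{j\in I}b_j(v)$. The constant is uniform, since there are finitely many sets $I$. Define
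$$u'_k=x_k[I_k],\qquad y'_l=y_l[I_{l+1}],\qquad u'_{l+1}=(1-\lambda_l)u'_l+\lambda_ly'_l .$$
All these points lie in a bounded set independent of $K$.

For $j\in I_k$, let $l_j$ be the last index in $[k,K]$ with $j\in I_{l_j}$. By (24),
$$\|u'_k-x_k\|+\sum_{l=k}^{K-1}(\pi_{l+1}-\pi_l)\|y'_l-y_l\|\lesssim\sum_{j\in I_k}\pi_{l_j}b_j(u_{l_j})\lesssim\zeta.\tag{26}$$
Consequently, $\|u'_l-x_l\|\le C_1\zeta/\pi_l$ for some constant $C_1\ge1$.

If $j\in I_l$, then $b_j(u'_l)=0$, because the index sets are nested. If $j\notin I_l$, then $b_j(x_l)\ge b_j(u_l)-\zeta/\pi_l\ge\zeta/\pi_l$. Checking each constraint in these two cases gives
$$x_l+C_1^{-1}(x_l-u'_l)\in\mathcal X .$$
We may therefore use (20) at step $l$, with $\xi=x_{l+1}-u'_{l+1}$. Together with $\ell_l(x_{l+1})\le f(x_{l+1})$, it yields
$$a_l\big(\ell_l(u'_{l+1})-f^\star\big)\lesssim d_l+\delta_l\,\zeta/\pi_{l+1}.\tag{27}$$

**Step 4: the energy estimate.** Let $Q_l=h_l+F(u'_l,z_l)$. Lemma 1 with $\epsilon=1$ and Step 1 show that $Q_k$ is bounded. Lemma 1 and (1) also give $F(y'_l,z_l)\le\omega(\|y'_l-y_l\|)$.

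Apply (17) with $u=u'_{l+1}$. Using convexity of $F(\cdot,z_l)$, inequality (27), and $\lambda_lh_l\lesssim d_{l-1}$, we obtain
$$Q_{l+1}\le(1-\lambda_l)Q_l+\lambda_l\,\omega(\|y'_l-y_l\|)+C(d_{l-1}+d_l)+C\delta_l\,\zeta/\pi_{l+1}.$$
Multiply by $\pi_{l+1}/\pi_K$ and sum over $k\le l<K$:
$$Q_K\le\frac{Q_k}{\pi_K}+\sum_l\frac{\pi_{l+1}-\pi_l}{\pi_K}\,\omega(\|y'_l-y_l\|)+C\sum_l\frac{\pi_{l+1}}{\pi_K}(d_{l-1}+d_l)+C\,\frac{\zeta\Sigma}{\pi_K}.$$

The first term is $\mathcal O(K^{-1/4})$. The weights in the second term sum to at most 1, so concavity, (26) and (25) bound it by $\omega(C\zeta/\pi_K)\lesssim\omega(K^{-1/2})$. The third term is $\mathcal O(T_K)$, since $\pi_{l+1}/\pi_K\lesssim(l/K)^{1/2}$. The fourth is $\mathcal O(T_K)$ by (25).

Finally, $\|u'_K-x_K\|\le C_1\zeta/\pi_K\lesssim K^{-1/2}$. The point $u=u'_K$ therefore has both required properties. $\square$
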